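# The Price of Stiffness in Implicit Learning of Nearly Discontinuous Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Violation-based implicit losses are used for contact dynamics because they control graph distance, the natural error when inputs are as noisy as outputs. We determine how small an efficient learner can make this distance. We consider contact laws built from known convex elements of unknown strengths, with any number of redundant contacts and any distribution of states. Let $\sigma^2$ be the variance of the Gaussian sensor noise, $\Delta$ the error in its assumed covariance, and $L\le\infty$ the stiffness. The best mean squared graph distance attainable in polynomial time scales as

$$\sigma^2+\min\{\sqrt L\,\Delta,\ \Delta^{2/3}\}.$$

A new implicit learner attains this rate with one proximal step per sample. Unless factoring is easy, no polynomial-time learner improves its exponent, even if allowed to output any monotone law. Exhaustive search always attains $\sigma^2$, so the second term is purely computational. For rigid contact, calibrated sensors give $\sigma^2$ and uncalibrated sensors give $\sigma^{4/3}$, whereas minimizing the violation loss can give only $\sigma$.

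**Keywords:** implicit learning, contact dynamics, graph distance, errors in variables, computational lower bounds

## 1 Introduction

Near a contact event, a small error in measured position produces a large error in predicted force. Pfrommer et al. (2020) and Jin et al. (2022) therefore fit contact models by penalizing violations of the contact conditions. Bianchini et al. (2022) gave this practice a theoretical basis. They proposed the distance from a data point to the model's graph as the measure of fit, and showed that a violation loss with quadratic growth bounds this distance and can generalize well despite stiffness.

Their analysis leaves open how close to the data the learned graph actually is. With noise of size $\sigma$, the true graph has mean squared distance at most $\sigma^2$. One would like to match this efficiently, for many contacts, at any stiffness. We show exactly when that is possible.

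Earlier work does not settle the question. Block et al. (2023) learn piecewise affine systems from exactly observed, smoothed inputs, using an optimization oracle. Furuya et al. (2026) study the approximation of monotone operators in a graph topology. Inverse optimization offers convex losses of violation type (Mohajerin Esfahani et al., 2018; see also Blondel et al., 2020) and a distance loss that is NP-hard to minimize (Aswani et al., 2018). Estimators for nonlinear errors-in-variables models typically require deconvolution or nonconvex optimization (Carroll et al., 2006).

### 1.1 Contributions and Outline

Section 2 introduces the *split implicit* learner. Section 3 bounds its error, also for non-Gaussian noise and for dependent data. Section 4 proves a matching lower bound. Table 1 summarizes the rigid case.

**Table 1.** Worst-case order of the mean squared graph distance when $L=\infty$.

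| Learner | Knowledge of the noise | Error |
|---|---|---|
| Explicit loss | none used | $\Omega(1)$ |
| Violation loss, best weight | none used | $\sigma$ |
| Best in polynomial time | zero mean | $\sigma^{4/3}$ |
| Best in polynomial time | Gaussian, covariance within $\Delta$ | $\sigma^2+\Delta^{2/3}$ |
| Best in polynomial time | noise samples or a second reading | $\sigma^2$ |
| Exhaustive search | none used | $\sigma^2$ |

Several tools are borrowed. The learner uses the parameterization of Minty (1962), exponentiated gradient (Kivinen and Warmuth, 1997), and a monotonicity argument in the spirit of Kalai and Sastry (2009). Adding and subtracting synthetic noise comes from self-supervised denoising (Moran et al., 2020; Pang et al., 2021). Limiting bias by added noise comes from adaptive data analysis (Russo and Zou, 2016). The lower bound combines the theorems of Barrington (1989) and Kearns and Valiant (1994) with the non-identifiability of slopes in Gaussian errors-in-variables models (Reiersøl, 1950).

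## 2 Problem Formulation

We are given convex, 1-Lipschitz *elements* $\psi_1,\dots,\psi_k:\mathbb R^N\to\mathbb R$. A parameter in $\Theta=\{\theta\in\mathbb R^k_{\ge0}:\sum_i\theta_i\le1\}$ defines a potential and a contact law,

$$\Psi_\theta=\sum_i\theta_i\psi_i,\qquad G_\theta=\{(x,y):y\in\partial\Psi_\theta(x)\}.$$

A true state $z^*=(x^*,y^*)$ is drawn from an arbitrary distribution on $G_{\theta^*}$. We observe $z=(x,y)=z^*+\zeta$, where the noise $\zeta=(\xi,\eta)$ satisfies $\mathbb E\|\zeta\|^2\le\sigma^2<1$. With $d$ denoting Euclidean distance, the *risk* of a graph $G$ is

$$R(G)=\mathbb E\,d(z,G)^2 .$$

We compare three approaches.

**Explicit approach (exp):** Minimize the expectation of $\|y-\nabla\Psi_\theta(x)\|^2$.

**Violation implicit approach (vimp):** For a weight $\epsilon>0$, minimize the expectation of

$$
\begin{aligned}
l^\theta_\epsilon(z)&=\min_\lambda\ \|y-\lambda\|^2+\tfrac2\epsilon\big(\Psi_\theta(x)+\Psi_\theta^*(\lambda)-\langle\lambda,x\rangle\big)\\
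&=\tfrac2\epsilon\max_u\ \Big[\Psi_\theta(x)-\Psi_\theta(u)+\langle y,u-x\rangle-\tfrac1{2\epsilon}\|u-x\|^2\Big].
\end{aligned}\tag{1}
$$

Here $\Psi_\theta^*$ is the convex conjugate, and the two lines agree by Fenchel duality. This is the loss of Bianchini et al. with the Fenchel–Young gap as the violation term. It is convex in $\theta$.

**Split implicit approach (simp):** From observation $t$, form a *query* $s_t\approx x_t^*+y_t^*$ and a *label* $\tilde x_t\approx x_t^*$. Unless stated otherwise,

$$s_t=x_t+y_t+\xi_t'+\eta_t'+\tau\chi_t,\qquad \tilde x_t=x_t-\xi_t', \tag{2}$$

where $\zeta_t'=(\xi_t',\eta_t')$ is synthetic noise and $\chi_t\sim\mathcal N(0,I)$, both drawn independently. Round $t=1,\dots,n$ has three steps.

1. Set $\theta_{t,i}=W_i/(1+\sum_jW_j)$, where $W_i=\exp(-\frac18\sum_{t'<t}g_{t',i})$.
2. Using only $\theta_t$ and $s_t$, find $\hat x_t$ and subgradients $p_{t,i}\in\partial\psi_i(\hat x_t)$ with $\hat x_t+\sum_i\theta_{t,i}p_{t,i}=s_t$.
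3. Set $g_{t,i}=\langle p_{t,i},\tilde x_t-\hat x_t\rangle$.

The output $\hat\theta$ is drawn uniformly from $\theta_1,\dots,\theta_n$. Step 2 is one proximal step of the current model. The purpose of (2) is to make the error in the label unpredictable from the query.

### 2.1 Notation and Assumptions

The true law has *stiffness* $L\in[1,\infty]$ if $\nabla\Psi_{\theta^*}$ is $L$-Lipschitz. The value $L=\infty$ imposes no condition. The bound $\sum_i\theta_i\le1$ is a choice of units: a total strength $\Lambda$ is removed by dividing $x$ and $y$ by $\Lambda$.

The noise is *$\Delta$-calibrated Gaussian* if, given $z^*$, it has law $\mathcal N(0,\Sigma(z^*))$, and the learner knows a covariance $\Sigma_0$ with

$$\operatorname{tr}\Sigma(z^*)\le\sigma^2,\qquad \operatorname{tr}\Sigma_0\le\sigma^2,\qquad \|\Sigma(z^*)-\Sigma_0\|_F\le\Delta .$$

Taking $\Sigma_0=0$ and $\Delta=\sigma^2$ expresses no knowledge of the covariance. We write

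$$P=\min\{\sqrt L\,\Delta,\ \Delta^{2/3}\},$$

with $P=0$ when $\Delta=0$.

A set $G$ is *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all its points $(x,y),(x',y')$. Each $G_\theta$ is maximal monotone. For any maximal monotone $G$ and any $s$, there is exactly one point $(J_G(s),s-J_G(s))$ in $G$ (Minty, 1962). The map $J_G$ is the *resolvent*. The following fact is standard.

**Lemma 1.** *If $G$ is maximal monotone, then*
$$\|J_G(x+y)-x\|\le d(z,G)\le\sqrt2\,\|J_G(x+y)-x\|.$$

*Proof.* Put $e=J_G(x+y)-x$. Then $(x+e,y-e)\in G$, which gives the upper bound. If $(x-a,y-c)\in G$, monotonicity gives $\langle e+a,c-e\rangle\ge0$, that is, $\|e-\frac{c-a}2\|\le\|\frac{c+a}2\|$. Hence $\|e\|\le\frac12(\|c-a\|+\|c+a\|)\le(\|a\|^2+\|c\|^2)^{1/2}$. ∎

### 2.2 Toy Problem and Its Multi-Contact Form

Let $\rho_\omega(r)=\max_{0\le\lambda\le1}(\lambda r-\omega\lambda^2/2)$ for $\omega\ge0$. A *wall* is an element $\psi(x)=\rho_\omega(\langle a,x\rangle-c)$ with $\|a\|\le1$. For $\omega=0$ it is a rigid contact, as long as its impulse stays below its strength. For $\omega>0$ it is compliant.

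For walls, Step 2 is a convex quadratic program over $[0,1]^k$ and takes polynomial time. Rounding to polynomially many bits changes our estimates by exponentially small amounts, so we ignore it.

Consider a mechanism with known mass matrix $M$ and applied force $f$, advanced by

$$x=q+\Delta t\,v',\qquad y=\Delta t\,f-M(v'-v),\qquad y\in\partial\Psi_\theta(x). \tag{3}$$

One wall in one dimension gives the falling point mass of Bianchini et al. In general, the elements list the candidate contacts, and $\theta$ specifies which are present. There may be exponentially many modes, and the individual contact impulses need not be determined by $y$.

If $(\hat x,\hat y)\in G_\theta$, then $(q+\hat x-x,\ v+M^{-1}(\hat y-y),\ v')$ is an exact transition of (3). The graph distance of a measured transition $(q,v,v')$ is therefore at most $\max\{1,\|M^{-1}\|\}\,d(z,G_\theta)$. Moreover, noise in $(q,v,v')$ passes to $z$ through a linear map that is bounded uniformly over time steps $\Delta t\le1$. Our upper bounds thus hold uniformly in the time step.

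## 3 Graph Distance Bounds

The basic estimate needs no independence between rounds: $z_t^*\in G_{\theta^*}$ may depend arbitrarily on the past. Let $\mathcal F_t$ be generated by all earlier rounds together with $z_t^*$. Proofs for this section are in Appendix A.

**Theorem 2.** *Suppose that in every round*

$$\mathbb E\|s_t-x_t^*-y_t^*\|^2\le S^2,\qquad \mathbb E\|\tilde x_t-x_t^*\|^2\le X^2,\qquad \mathbb E\big\|\mathbb E[\tilde x_t-x_t^*\mid\mathcal F_t,s_t]\big\|^2\le B^2 .$$

*Then*

$$\frac1n\sum_{t=1}^n\mathbb E\,d(z_t^*,G_{\theta_t})^2\le 2S^2+\frac{X^2}2+12\min\{B,LB^2\}+\frac{32\log(k+1)}n. \tag{4}$$

Stiffness multiplies only $B$, the part of the label error that the query reveals. Synthetic noise with the correct law makes $B$ zero. Otherwise, increasing $\tau$ reduces $B$ at the cost of increasing $S$. Balancing the two gives our main upper bound.

**Theorem 3.** *Let the samples be i.i.d. with $\Delta$-calibrated Gaussian noise. Take $\zeta_t'\sim\mathcal N(0,\Sigma_0)$ and $\tau^2=P/\sqrt N$. Then*

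$$\mathbb E\,R(G_{\hat\theta})\le20\sigma^2+52\sqrt N\,P+\frac{64\log(k+1)}n. \tag{5}$$

When $\Delta=0$, risk $O(\sigma^2)$ is reached with $n=\lceil\sigma^{-2}\log(k+1)\rceil$ samples. The constants do not depend on stiffness, dimension, or the conditioning of the contact normals.

**Theorem 4.** *Let the samples be i.i.d., with noise that need not be Gaussian.*

*(a) Suppose $\zeta$ is independent of $z^*$ and the learner can sample its law. With $\zeta_t'$ drawn from that law and $\tau=0$,*
$$\mathbb E\,R(G_{\hat\theta})\le36\sigma^2+64\log(k+1)/n .$$

*(b) The same bound holds with $s_t=x_t+y_t$ if $\tilde x_t$ is a second reading with $\mathbb E[\tilde x_t\mid\mathcal F_t,z_t]=x_t^*$ and $\mathbb E\|\tilde x_t-x_t^*\|^2\le\sigma^2$.*

*(c) Suppose only that $\mathbb E[\zeta\mid z^*]=0$ and $\mathbb E\|\zeta\|^4\le\sigma^4$. Define $P$ using $\Delta=2\sigma^2$, and take $\zeta_t'=0$ and $\tau^2=P/\sqrt N$. Then (5) holds.*

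### 3.1 Comparison with Loss Minimization

Neither of the other two approaches reaches the noise level, even with unlimited data.

**Proposition 5.** *Every minimizer of $\mathbb E\,l_1^\theta$ has risk at most $2\sigma^2+8\sigma$. Conversely, for each $\sigma$ there are instances with $N=2$, $k=1$ and Gaussian noise of known covariance on which:*

*(a) for every $\epsilon>0$, every minimizer of $\mathbb E\,l_\epsilon^\theta$ has risk at least $\sigma/5000$;*

*(b) the minimizer of the explicit loss has risk at least $1/400$.*

### 3.2 Bounds for the Toy Problem

The true contacts need not be listed exactly. Suppose the data come from a convex, 1-Lipschitz potential within $\iota$ of $\Psi_{\theta^*}$ in the supremum norm. Then (4) holds with $L=\infty$ and an added term $8\iota$ (Appendix A.1).

For the point mass, place candidate grounds at spacing $\sigma^2$ in a bounded interval containing the true height. Under exactly calibrated noise, the risk is then $O(\sigma^2+\log(2/\sigma)/n)$ for every time step $\Delta t\le1$.

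## 4 Limits of Efficient Learning

We first show that the term $P$ has no statistical cause. Proofs for this section are in Appendix B.

**Proposition 6.** *(a) Let $\Theta'\subset\Theta$ be finite, and let $\hat\theta\in\Theta'$ minimize $\sum_t\|J_{G_\theta}(x_t+y_t)-x_t\|^2$ on $n$ i.i.d. samples. For any noise with $\mathbb E\|\zeta\|^2\le\sigma^2$,*

$$\mathbb E\,R(G_{\hat\theta})\le16\min_{\theta\in\Theta'}R(G_\theta)+10\sigma^2+16\log|\Theta'|/n .$$

*For a suitable $\sigma$-net of $\Theta$, this is at most $74\sigma^2+16k\log(1+2/\sigma)/n$.*

*(b) If $\zeta\sim\mathcal N(0,\frac{\sigma^2}{4N}I)$ is independent of $z^*$, every maximal monotone $G$ has $R(G)\ge\sigma^2/8$.*

Part (a) also selects efficiently among polynomially many runs of the split learner. For example, white noise of unknown level is handled by a grid of variances fine enough that $\sqrt N\Delta^{2/3}\le\sigma^2$. The risk is again $O(\sigma^2)$.

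A net of $\Theta$, however, has exponential size. Our second main result shows that no efficient method can match it. Some restriction on the output is necessary, since a space-filling graph has zero risk. We require only monotonicity.

Call a learner *efficient* if it uses $\operatorname{poly}(N,k,1/\sigma)$ samples and time, and returns a maximal monotone $\hat G$ whose resolvent can be evaluated to any inverse-polynomial accuracy in polynomial time.

**Theorem 7.** *Fix $\alpha\in(0,\infty]$ and $\beta\ge2$, and let $L=\sigma^{-\alpha}$ and $\Delta=\sigma^\beta$. Suppose that, for some constants $c,C>0$, an efficient learner guarantees*

$$\mathbb E\,R(\hat G)\le(Nk)^C\,\sigma^{c}\,(\sigma^2+P) \tag{6}$$

*whenever the elements are walls, the stiffness is $L$, and the noise is $\Delta$-calibrated Gaussian with $\Sigma_0=\frac{\sigma^2}{4N}I$. Then Blum integers can be factored in probabilistic polynomial time.*

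Thus the exponent of $\sigma$ in Theorem 3 is optimal in all these regimes. The hard instances satisfy the hypotheses of Theorem 4(c), so $\beta=2$ shows that its exponent is optimal too. In terms of exponents, stiffness is free exactly when the relative covariance error $\Delta/\sigma^2$ is at most $\max\{L^{-1/2},\sigma\}$.

### 4.1 The Hard Mechanism

The proof builds a network of stiff links, engaged or released according to an input string. A load applied at one end emerges at one of two terminals, according to the value of a secret Boolean formula. The terminals move by about $\delta$, but the interior joints move by only $\delta/\kappa$.

Seeing which interior joints move would reveal the computation. Under a centered Gaussian load, that motion appears only in covariances of size about $\delta^2/\kappa$. A calibration error of this size cancels them exactly.

Up to factors polynomial in the network size, the links need stiffness $\kappa^2\le L$ and strength $\delta\kappa\le1$. Maximizing $\delta^2=\kappa\Delta$ under these two constraints gives $\delta^2=P$.

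## 5 Conclusion

For contact laws built from convex elements, the cost of stiffness is computational, and it is set by how well the sensors are understood. With calibrated noise or a second reading, rigid contact can be learned efficiently to the noise level. With zero-mean noise alone, the best efficient rate is $\min\{\sqrt L\,\sigma^2,\sigma^{4/3}\}$, assuming factoring is hard.

Three questions remain open. Our hard instances use a state-dependent covariance, and we do not know the rate for a constant but entirely unknown one. Our class includes dry friction with fixed bounds, taking $x$ to be velocity, but not the non-monotone Coulomb coupling of friction to normal force. Finally, our guarantees concern individual transitions and do not address long simulated trajectories.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 2

Fix a round and drop its index. Define

$$\hat y=\sum_i\theta_ip_i,\qquad y^\circ=\sum_i\theta_i^*p_i,\qquad V=\hat y-y^\circ,$$

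$$D=\|\hat x-x^*\|^2+\|\hat y-y^*\|^2,\qquad m=\langle y^*-y^\circ,x^*-\hat x\rangle .$$

Since $(\hat x,\hat y)\in G_\theta$, we have $d(z^*,G_\theta)^2\le D$. Since $(\hat x,y^\circ)$ and $(x^*,y^*)$ both lie in $G_{\theta^*}$, we have $m\ge0$. For $L<\infty$, cocoercivity of the gradient of an $L$-smooth convex function gives $\|y^*-y^\circ\|^2\le Lm$.

Put $\nu=s-x^*-y^*=(\hat x-x^*)+(\hat y-y^*)$. Because $\|\hat y-y^*\|\le2$, all expectations below are finite. Expanding $\|\nu\|^2$ gives $\langle\hat y-y^*,x^*-\hat x\rangle=(D-\|\nu\|^2)/2$. Therefore

$$\langle g,\theta-\theta^*\rangle=\langle V,\tilde x-\hat x\rangle=\frac{D-\|\nu\|^2}2+m+\langle V,\tilde x-x^*\rangle. \tag{7}$$

The vector $V$ is determined by the past and the query. Conditioning on these and applying Cauchy–Schwarz yields

$$|\mathbb E\langle V,\tilde x-x^*\rangle|\le B\,(\mathbb E\|V\|^2)^{1/2}.$$

The right side is at most $2B$. For $1\le L<\infty$, writing $V=(\hat y-y^*)+(y^*-y^\circ)$ shows that it is also at most

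$$B\sqrt{\mathbb ED}+B\sqrt{L\,\mathbb Em}\le\tfrac18\mathbb ED+2B^2+\mathbb Em+\tfrac14LB^2 .$$

In all cases it is at most $\frac18\mathbb ED+\mathbb Em+3\min\{B,LB^2\}$. Thus (7) gives

$$\mathbb E\langle g,\theta-\theta^*\rangle\ge\tfrac38\mathbb ED-\tfrac12S^2-3\min\{B,LB^2\}. \tag{8}$$

Step 1 is exponential weights with rate $1/8$ on $k+1$ experts, one of which always has loss zero. Its standard regret bound, which follows from Hoeffding's lemma, holds for every real loss sequence:

$$\sum_t\langle g_t,\theta_t-\theta^*\rangle\le8\log(k+1)+\frac1{16}\sum_t\|g_t\|_\infty^2 .$$

Here $\|g_t\|_\infty^2\le\|\tilde x_t-\hat x_t\|^2\le2\|\tilde x_t-x_t^*\|^2+2D_t$. Taking expectations and using (8),

$$\frac14\sum_t\mathbb ED_t\le8\log(k+1)+n\Big(\tfrac12S^2+\tfrac18X^2+3\min\{B,LB^2\}\Big).$$

This proves (4).

In the setting of Section 3.2, adding the subgradient inequalities for $y^\circ$ and $y^*$ gives $m\ge-2\iota$. Using only the estimate $2B$ above, (8) loses $2\iota$, and (4) gains $8\iota$. ∎

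### A.2 Proof of Theorem 3

For i.i.d. samples, $\theta_t$ is independent of $z_t^*$. The triangle inequality therefore gives

$$\mathbb E\,R(G_{\hat\theta})\le2\sigma^2+\frac2n\sum_t\mathbb E\,d(z_t^*,G_{\theta_t})^2. \tag{9}$$

Given $\mathcal F_t$, the label error $\xi-\xi'$ and the query error $\nu=[I\ \ I](\zeta+\zeta')+\tau\chi$ are jointly Gaussian and centered. We may take $X^2=2\sigma^2$ and $S^2=4\sigma^2+N\tau^2$. Their cross-covariance is

$$K=[I\ \ 0]\,(\Sigma(z^*)-\Sigma_0)\,[I\ \ I]^\top,\qquad \|K\|_F\le\sqrt2\,\Delta .$$

If $\Delta=0$, they are independent and $B=0$. Otherwise the covariance $Q$ of $\nu$ satisfies $Q\succeq\tau^2I$. The conditional mean of the label error is $KQ^{-1}\nu$, with second moment $\operatorname{tr}(KQ^{-1}K^\top)\le2\Delta^2/\tau^2$. We may thus take $B=\sqrt2\,\Delta/\tau$.

Substitute $\tau^2=P/\sqrt N$. If $P=\sqrt L\Delta$, then $LB^2=2\sqrt NP$. If $P=\Delta^{2/3}$, then $B=\sqrt2N^{1/4}P\le2\sqrt NP$. So (4) is at most

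$$9\sigma^2+26\sqrt NP+32\log(k+1)/n,$$

and (9) gives (5). ∎

### A.3 Proof of Theorem 4

**(a)** Given $\mathcal F_t$, the pair $(\zeta,\zeta')$ is exchangeable. Swapping its members preserves $s$ and negates $\xi-\xi'$, so $B=0$. Apply (4) and (9) with $S^2=8\sigma^2$ and $X^2=2\sigma^2$.

**(b)** Apply (4) and (9) with $B=0$, $S^2=2\sigma^2$ and $X^2=\sigma^2$.

**(c)** The values of $S$ and $X$ from A.2 remain valid. It suffices to show that we may take $B=2\sqrt2\,\sigma^2/\tau$, which equals $\sqrt2\,\Delta/\tau$.

Let $b(s)=\mathbb E[\xi\mid\mathcal F_t,s]$ and $B_0^2=\mathbb E\|b(s)\|^2$. Let $\bar\zeta$ be a conditionally independent copy of $\zeta$ given $\mathcal F_t$. Let $\phi$ and $\bar\phi$ be the Gaussian densities of the query when the noise is $\zeta$ and $\bar\zeta$, respectively. Since $\xi$ is conditionally centered and independent of $\bar\zeta$,

$$B_0^2=\mathbb E\langle b(s),\xi\rangle=\mathbb E\Big\langle\int b\,(\phi-\bar\phi),\ \xi\Big\rangle .$$

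Gaussians of covariance $\tau^2I$ whose means are $r$ apart satisfy

$$\int\big(\sqrt\phi-\sqrt{\bar\phi}\big)^2=2-2e^{-r^2/(8\tau^2)}\le\frac{r^2}{4\tau^2}.$$

Here $r\le\sqrt2\|\zeta-\bar\zeta\|$. Factoring $\phi-\bar\phi$ as a difference of squares and using Cauchy–Schwarz,

$$\Big\|\int b\,(\phi-\bar\phi)\Big\|\le\Big(2\int\|b\|^2(\phi+\bar\phi)\Big)^{1/2}\frac{\|\zeta-\bar\zeta\|}{\sqrt2\,\tau}.$$

The fourth-moment bound gives $\mathbb E\|\xi\|^2\|\zeta-\bar\zeta\|^2\le4\sigma^4$. A final application of Cauchy–Schwarz yields $B_0^2\le2B_0\cdot2\sigma^2/(\sqrt2\,\tau)$, as required. ∎

### A.4 Proof of Proposition 5

For $\epsilon=1$, the maximand in (1) is 1-strongly concave, vanishes at $u=x$, and peaks at $J_{G_\theta}(x+y)$. Lemma 1 then gives $d(z,G_\theta)^2\le2l_1^\theta(z)$. Choosing $\lambda=y^*$ gives $l_1^{\theta^*}(z)\le\|\eta\|^2+4\|\xi\|$. Together these prove the upper bound.

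For the lower bounds, let $0<a\le1/4$ and take

$$\psi(x)=\tfrac12\big(|x_1|+\rho_1(x_2)\big),\qquad\theta^*=1,\qquad x^*=(0,a),\qquad y^*=(0,a/2).$$

The only noise is $\xi_1\sim\mathcal N(0,\sigma^2)$, added to $x_1$. For $\theta<1/2$, every point of $G_\theta$ satisfies $y_2\le\max\{x_2,0\}/4$. Its distance $r$ from the observation therefore obeys $a/2-r\le(a+r)/4$. Hence

$$R(G_\theta)\ge a^2/25\qquad\text{for }\theta<1/2. \tag{10}$$

**(a)** Take $a^2=\sigma/200$. The function $\frac\epsilon2\mathbb E\,l_\epsilon^\theta$ splits by coordinate as $\Gamma_1(\theta)+\Gamma_2(\theta)$. Both terms are convex and nonnegative, and $\Gamma_1(0)=0$.

In the second line of (1), move $u_1$ from $\xi_1$ toward zero by $\min\{|\xi_1|,\epsilon/8\}$. Since $\Pr(|\xi_1|\ge\sigma/8)\ge0.9$, this gives

$$\Gamma_1(\tfrac14)\ge\tfrac1{16}\,\mathbb E\min\{|\xi_1|,\epsilon/8\}\ge\tfrac{\sigma}{150}\min\{1,\epsilon\}.$$

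In the first line of (1), the choices $\lambda_2=a/8$ and $\lambda_2=a/2$ give

$$\Gamma_2(\tfrac14)\le\min\{\tfrac9{128}\epsilon a^2,\ \tfrac9{16}a^2\}<\Gamma_1(\tfrac14).$$

For $\theta\ge1/2$, convexity now gives $\Gamma_1(\theta)\ge2\Gamma_1(\frac14)>\Gamma_1(\frac14)+\Gamma_2(\frac14)$. So every minimizer is below $1/2$, and (10) applies.

**(b)** Take $a=1/4$. The explicit loss is $\theta^2/4+(1-\theta)^2a^2/4$. Its minimizer is $a^2/(1+a^2)<1/2$, so (10) applies again. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Proposition 6

**(a)** Reweighting the same subgradients shows that $G_\theta$ and $G_{\theta'}$ are within Hausdorff distance $\|\theta-\theta'\|_1$. In particular $d(z^*,G_\theta)^2\le4$. Let $F_\theta$ and $\hat F_\theta$ be the population and sample means of $d(z^*,G_\theta)^2$.

Since $e^{-r}\le1-r/2$ on $[0,1]$, we have $\mathbb E\exp\big(\frac n4(\frac12F_\theta-\hat F_\theta)\big)\le1$. Summing over $\Theta'$ and applying Jensen's inequality,

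$$\mathbb EF_{\hat\theta}\le2\,\mathbb E\hat F_{\hat\theta}+8\log|\Theta'|/n .$$

By Lemma 1, $\hat\theta$ minimizes $\sum_td(z_t,G_\theta)^2$ over $\Theta'$ to within a factor of two. Hence $\mathbb E\hat F_{\hat\theta}\le4\min_{\Theta'}R(G_\theta)+2\sigma^2$. The first claim follows from $R(G_\theta)\le2F_\theta+2\sigma^2$.

The set $\Theta$ has a $\sigma$-net in $\ell_1$ of size at most $(1+2/\sigma)^k$. The net point nearest $\theta^*$ has risk at most $4\sigma^2$, which gives the second claim.

**(b)** Given $z^*$ and $x+y$, the vector $x$ has covariance $\frac{\sigma^2}{8N}I$. Thus $\mathbb E\|J_G(x+y)-x\|^2\ge\sigma^2/8$, and Lemma 1 applies. ∎

### B.2 Proof of Theorem 7

Write $P=\sigma^p$. If $p\ge2$, then (6) contradicts Proposition 6(b) as $\sigma\to0$, taking $N=k=1$ and $\theta^*=0$. So assume $p<2$. We use two published results.

*Kearns and Valiant (1994).* If polynomial-size Boolean formulas are PAC learnable in polynomial time, using any polynomial-time evaluable hypotheses, then Blum integers can be factored in probabilistic polynomial time.

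*Barrington (1989).* Every polynomial-size formula $F$ has a permutation program of width five and polynomial length $T$. Layer $j$ reads an input bit, denoted $u_j$, and has permutations $\pi_{j,0},\pi_{j,1}$ of $\{1,\dots,5\}$. The states $r_0=1$ and $r_j=\pi_{j,u_j}(r_{j-1})$ satisfy $r_T=1+F(u)$.

By inserting identity layers, we may assume that the bits are read in a fixed cyclic order and that $T\ge2$ is any sufficiently large polynomial. Only the permutations are then unknown. We will use the learner to PAC learn $F$.

**Parameters.** Set $N=7T+5$ and $\sigma=N^{-A}$, where the constant $A$ is chosen below. Put

$$\kappa=\frac{\min\{\sqrt L,\Delta^{-1/3}\}}{4N},\qquad \delta^2=\frac{\kappa\Delta}{12N^2}=\frac{P}{48N^3},\qquad h=\frac\delta\kappa .$$

For large $A$ we have $\kappa\ge N$. Rounding $\kappa$ and then $\delta$ down to powers of two would make the instance rational and change only constants.

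**The walls.** Introduce node variables $w_{j,r}$ for $0\le j\le T$ and $1\le r\le5$. Introduce gate variables $\gamma_{j,b}$ for $1\le j\le T$ and $b\in\{0,1\}$. Nodes with $0<j<T$ are *interior*. The coordinates of $x\in\mathbb R^N$ are these variables, multiplied by $h$ for interior nodes and by $\delta$ otherwise.

There is one element for each $j,b,r,r'$ and each sign:

$$\psi(x)=\frac h2\,\rho_1\big(\pm(w_{j-1,r}-w_{j,r'})-\gamma_{j,b}\big).$$

This is a wall with $\omega=h/2$ and a normal of length at most $\sqrt3/2$. These $k=100T$ elements do not depend on $F$.

Let $\theta^*$ equal $2\delta\kappa$ on the $20T$ elements with $r'=\pi_{j,b}(r)$, and zero elsewhere. Then

$$\Psi_{\theta^*}(x)=\delta^2\sum_{j,b,r,\pm}\rho_1\big(\pm(w_{j-1,r}-w_{j,\pi_{j,b}(r)})-\gamma_{j,b}\big). \tag{11}$$

The total strength is at most $6N\delta\kappa=(3\kappa^3\Delta)^{1/2}\le1$. The stiffness is at most $6N\delta\kappa/\omega=12N\kappa^2\le L$. The law is therefore admissible.

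**States on the graph.** For an input $u$ and a load $\mu\in[-1,1]$, set

$$\gamma_{j,u_j}=-\tfrac12,\qquad\gamma_{j,1-u_j}=T,\qquad w_{j,r_j}=\mu\,(T+2-j)/2,$$

and set all other nodes to zero. Recall that $\rho_1'$ is zero on $(-\infty,0]$ and is the identity on $[0,1]$. The pairs of terms in (11) fall into three cases.

- If $b\ne u_j$, both arguments are nonpositive, because node values differ by at most $T$. The pair exerts no force.
- If $b=u_j$ and $r\ne r_{j-1}$, both nodes are zero, because $\pi_{j,b}$ is a permutation. Both arguments equal $1/2$, and the node forces cancel.
- If $b=u_j$ and $r=r_{j-1}$, the arguments are $(1\pm\mu)/2$. The pair has derivative $\mu$ in the earlier node and $-\mu$ in the later one.

In the last two cases, the pair has derivative $-1$ in its gate variable. Hence $y^*=\nabla\Psi_{\theta^*}(x^*)$ equals $-5\delta$ at each gate $(j,u_j)$, equals $\delta\mu$ at node $(0,1)$, and equals $-\delta\mu$ at node $(T,r_T)$. It is zero elsewhere. We can therefore write

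$$z^*(u,\mu)=z_0(u)+\mu\,(v+H),$$

where $z_0(u)$ contains the gate coordinates, $H$ contains the interior positions, and

$$v=\delta\Big(\tfrac{T+2}2\,e_{0,1}+e_{T,1+F(u)},\ \ e_{0,1}-e_{T,1+F(u)}\Big).$$

Here $e_{j,r}$ is the coordinate vector of node $(j,r)$. The vectors $z_0(u)$ and $v$ can be computed from $(u,F(u))$ alone. Also $v\perp H$, $\|v\|\le N\delta$, and $\|H\|\le N^2h$.

**The noise.** Draw $u$ from the PAC distribution. Independently draw $\mu\sim\mathcal N(0,N^{-2})$, conditioned on $|\mu|\le1$. Add centered Gaussian noise with covariance

$$\Sigma=\Sigma_0-N^{-2}\big(vH^\top+Hv^\top+HH^\top\big).$$

This is a function of $z^*$, since the gates determine every $u_j$. Using $Nh\le\delta$,

$$\|\Sigma-\Sigma_0\|_F\le3N\delta h=\frac\Delta{4N}\le\frac{\sigma^2}{4N}.$$

So $\Sigma\succeq0$. Since $v\perp H$, we also have $\operatorname{tr}\Sigma\le\operatorname{tr}\Sigma_0=\sigma^2/2$. The noise is thus $\Delta$-calibrated, and (6) applies. Moreover $\mathbb E\|\zeta\|^4\le3(\sigma^2/2)^2\le\sigma^4$, as Theorem 4(c) requires.

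Without the conditioning on $\mu$, the observation given $u$ would be Gaussian with mean $z_0(u)$ and covariance

$$N^{-2}(v+H)(v+H)^\top+\Sigma=N^{-2}vv^\top+\Sigma_0 .$$

This does not involve $H$. It is the law of

$$z^\circ+\zeta_0,\qquad z^\circ=z_0(u)+\mu v,\quad\mu\sim\mathcal N(0,N^{-2}),\quad\zeta_0\sim\mathcal N(0,\Sigma_0). \tag{12}$$

We can sample (12) from a labeled example $(u,F(u))$, to any polynomial number of bits with negligible error. Each such sample is within total variation distance $2e^{-N^2/2}$ of a true observation.

**The predictor.** Run the learner on the $n=\operatorname{poly}(N)$ samples it requests, generated by (12), to obtain $\hat G$. Draw a fresh $\mu\sim\mathcal N(0,N^{-2})$, and put $r=\delta/(6N^2)$.

For a new input $u$, write $z^\circ=(x^\circ,y^\circ)$. The sum $x^\circ+y^\circ$ can be computed without knowing $F(u)$, because the terminal entries of $v$ cancel. Compute $\hat x$ within distance $r$ of $J_{\hat G}(x^\circ+y^\circ)$. Predict $F(u)=1$ exactly when

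$$\mu\,(\hat x_{T,2}-\hat x_{T,1})>0 .$$

For the analysis, draw $\zeta_0$ as in (12), and suppose that

$$|\mu|\ge N^{-2},\qquad\|\zeta_0\|\le r,\qquad d(z^\circ+\zeta_0,\hat G)\le r. \tag{13}$$

Lemma 1 then gives $\|\hat x-x^\circ\|\le3r\le|\mu|\delta/2$. Since $x^\circ_{T,2}-x^\circ_{T,1}=(2F(u)-1)\mu\delta$, the prediction is correct.

The first condition in (13) fails with probability at most $1/N$. For the other two, use Markov's inequality and the total variation bound on the $n+1$ samples. The expected prediction error is at most

$$\frac1N+\frac{\sigma^2+\mathbb E\,R(\hat G)}{r^2}+2(n+1)e^{-N^2/2},$$

where the risk refers to a run on true observations. We have $r^2=P/(1728N^7)$. By (6) and $p<2$, the middle term is at most

$$1728\,N^7\big(\sigma^{2-p}+2(Nk)^C\sigma^c\big).$$

Since $k\le15N$ and $\sigma=N^{-A}$, a sufficiently large constant $A$ makes this at most $1/N$. The expected error is then at most $3/N$ for all large $N$.

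Given PAC accuracy $\varepsilon_0$ and failure probability $\delta_0$, pad the program until $N\ge3/(\varepsilon_0\delta_0)$. By Markov's inequality, the hypothesis defined by $(\hat G,\mu)$ has error at most $\varepsilon_0$ with probability at least $1-\delta_0$. Training and evaluation take polynomial time. Polynomial-size formulas are therefore PAC learnable, and the theorem of Kearns and Valiant completes the proof. ∎
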